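# Quasi-Optimal Coarse Partitions for Highly Heterogeneous Spatial Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral multiscale methods cut a network into subgraphs and keep the local Neumann eigenfunctions below a threshold $H^{-2}$. For high-contrast weights, these can far outnumber the global eigenfunctions below the same threshold. We ask whether the choice of partition can remove this excess. Consider a network in $\mathbb R^d$ with edges of length at most one, bounded node density and arbitrary positive weights of contrast $\kappa$. We construct a partition into subgraphs of diameter $O(H\log(2\kappa H))$ whose total local count is at most the number of global eigenvalues below $C_dH^{-2}$. The constant depends only on $d$, so the global multiscale space has quasi-optimal accuracy for its dimension. For an arbitrary network with $n$ nodes, the same holds with $O(\log^2 n)$ in place of $C_d$ and diameter $O(H\log(\kappa n)\log n)$. Examples show that the factor $\log\kappa$ is necessary, and that no constant can replace $O(\log^2 n)$. These are existence results, with large constants.

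**Keywords:** spatial network models, high contrast, multiscale method, graph partitioning

## 1 Introduction

Weighted graphs model pore spaces, fiber materials and vascular systems, and their weights often span many orders of magnitude. The constraint energy minimizing generalized multiscale finite element method (CEM-GMsFEM) [1] was formulated for such networks by Zhou, Zhong, Ye and Chung [2]. It divides the nodes into subgraphs and solves an eigenvalue problem on each, ignoring the edges between them. Keeping the eigenfunctions below $H^{-2}$ gives an energy error of order $H$. Each retained eigenfunction costs one basis function.

This controls the accuracy of the reduced model, but not its size. Let $\mathsf N_{\mathcal T}(t)$ count the local eigenvalues below $t$ for a partition $\mathcal T$, and let $\mathsf N(t)$ count the global ones. Deleting edges lowers eigenvalues, so $\mathsf N\le\mathsf N_{\mathcal T}$. The excess can be large: an interface that cuts the teeth off a highly conducting comb creates one small eigenvalue per tooth. In [2] the partition is an input. We ask:

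> Does every network, whatever its weights, have a partition into small subgraphs with $\mathsf N_{\mathcal T}(H^{-2})\le \mathsf N(CH^{-2})$?

Small eigenvalues have been counted in terms of high-contrast inclusions in [3], [2, Section 4.2] and [4]. Those results fix the subdomain and the inclusions, and their constants depend on this geometry. In overlapping methods, a suitable partition of unity removes the modes of interior inclusions [5]. Partitions adapted to the matrix are computed in [6], and spectral minimal partitions of graphs are studied in [8].

The closest general bound known to us is due to Oveis Gharan and Trevisan [7]. They split a graph into fewer than $k$ induced subgraphs of conductance $\Omega(\lambda_k/k^2)$, where $\lambda_k$ is the $k$th normalized eigenvalue. By Cheeger's inequality, the local gaps are $\Omega(\lambda_k^2/k^4)$. This bound deteriorates with both the scale and the size of the network.

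We allow several eigenfunctions per subgraph and obtain a linear bound with no dependence on $k$. Start from a reference partition colored with $q$ colors, in which sets of equal color are well separated (Assumption 1). Theorem 4.5 moves its interfaces a controlled distance so that
$$\mathsf N(H^{-2})\le \mathsf N_{\mathcal T}(H^{-2})\le \mathsf N(Cq^2H^{-2}),$$
with $C$ absolute. One can take $q=2^d$ for networks in $\mathbb R^d$ with short edges, and $q=O(\log n)$ for all networks. Thus the answer is positive in every fixed dimension. For general networks and subgraphs of polylogarithmic diameter, a loss of order $\log n/\log\log n$ is unavoidable (Proposition 4.7).

The construction first minimizes a two-well energy over functions with disjoint supports, in the spirit of segregation problems [9]. The region between the resulting phases has a large Dirichlet eigenvalue. We divide it by a minimum cut, with capacities built from the logarithmic gradient of its ground state. For these capacities, Cheeger's argument [10] loses only a constant factor. We also use Maz'ya's truncation method [11] and the recoloring argument of [7, Fact 2.4]. Perimeter minimization is used in a related way in [12] to produce extension sets for functions of bounded variation.

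Section 2 fixes the model, and Section 3 constructs the partition. Section 4 contains the main estimate and the lower bounds. Section 5 applies the estimate to model reduction, and Section 6 concludes.

## 2 Spatial network model

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $n\ge2$ nodes, edge weights $L_{xy}=L_{yx}>0$ and nodal weights $M_x\ge0$. Distances count edges of $\mathcal G$, and $B(x,r)$ is the closed ball. Following [2], set
$$|v|_L^2=\sum_{\{x,y\}\in\mathcal E}L_{xy}(v(x)-v(y))^2,\qquad a(v,v)=\|v\|_a^2=|v|_L^2+\sum_xM_xv(x)^2,$$
$$\mu_x=\frac12\sum_{y\sim x}L_{xy}+M_x,\qquad \|v\|_S^2=\sum_{x\in S}\mu_xv(x)^2,\qquad \|v\|=\|v\|_{\mathcal N}.$$
We write $\mu(S)=\sum_{x\in S}\mu_x$, and likewise for other nodal weights. The contrast is $\kappa=\max_x\mu_x/\min_x\mu_x$. On an edge $\{x,y\}$ we abbreviate $|\nabla v|=|v(x)-v(y)|$.

Let $\Delta v(x)=\sum_{y\sim x}L_{xy}(v(y)-v(x))$. Expanding the squares gives the ground state identity
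$$|wv|_L^2=\sum_{\{x,y\}\in\mathcal E}L_{xy}w(x)w(y)|\nabla v|^2-\sum_xv(x)^2w(x)\Delta w(x).\tag{1}$$

For a partition $\mathcal T=\{\mathcal N_i\}$ of the nodes, the local Neumann form is
$$a_i(v,v)=\sum_{\{x,y\}\in\mathcal E,\ x,y\in\mathcal N_i}L_{xy}|\nabla v|^2+\sum_{x\in\mathcal N_i}M_xv(x)^2.$$
Functions on $\mathcal N_i$ are extended by zero. We count eigenvalues strictly below $t$, relative to $\|\cdot\|^2$, as follows:

- $\mathsf N(t)$ refers to $a$ on all functions.
- $\mathsf N_i(t)$ refers to $a_i$ on functions on $\mathcal N_i$, and $\mathsf N_{\mathcal T}=\sum_i\mathsf N_i$.
- $\mathsf N_i^D(t)$, the Dirichlet count, refers to $a$ on functions vanishing outside $\mathcal N_i$.

Each count is the largest dimension of a subspace on which the Rayleigh quotient is below $t$. Since $\sum_ia_i\le a$, we have $\mathsf N\le\mathsf N_{\mathcal T}$. In [2] the local mass carries an extra factor $C_{\mathrm{po},i}^{-2}$. This rescales the eigenvalues and leaves the eigenfunctions unchanged.

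## 3 Construction of the coarse partition

### 3.1 Reference partitions

Fix positive integers $H,J,q$, and put $R=JH$.

**Assumption 1.**

1. For every node $x$, we have $\mu(B(x,R))<2^J\mu_x$.
2. A reference partition $\{\mathcal Q_i\}$ of $\mathcal N$ is colored with the colors $1,\dots,q$. Distinct sets of equal color are at distance greater than $4R+1$.

Part 1 always holds if $2^J>\kappa n$. Partitions satisfying part 2 are given in Section 5. We set
$$\tau=2^{27}q^2H^{-2},\qquad \lambda=\tau/400.$$

### 3.2 The adapted partition

**Phases.** Let $\Omega_\alpha$ consist of the nodes within distance $R$ of a reference set of color $\alpha$. Call functions $p_1,\dots,p_q\colon\mathcal N\to[0,1]$ admissible if their supports are disjoint and each $p_\alpha$ vanishes outside $\Omega_\alpha$. Write $p=\sum_\alpha p_\alpha$. Choose an admissible family minimizing
$$\Phi=\frac12\sum_\alpha|p_\alpha|_L^2+\tau\sum_x\mu_xW(p(x)),\qquad W(s)=\min\{s,\,6-7s\}.$$
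A minimizer exists by compactness. The function $W$ rises from $W(0)=0$ to $W(3/4)=3/4$ and then falls to $W(1)=-1$. Define
$$K_\alpha=\{p_\alpha\ge1/2\},\qquad Z=\{p<1/2\},\qquad P=\{p>3/4\}.$$
The sets $Z,K_1,\dots,K_q$ partition $\mathcal N$.

**Capacities.** On each connected component of $Z$, take the lowest eigenfunction of $|\cdot|_L^2$ relative to $\|\cdot\|^2$, with zero values outside that component. By the Perron–Frobenius theorem, it can be chosen positive on the component. Let $g$ be the sum of these functions. With $0/0=0$, put
$$r_{xy}=\frac{g(x)-g(y)}{g(x)+g(y)},\qquad \zeta_x=(1-2p(x))_+,\qquad \zeta_{xy}=\min\{\zeta_x,\zeta_y\},$$
$$c_{xy}=L_{xy}\big(\zeta_{xy}|r_{xy}|+|\nabla p|\big),\qquad \gamma_x=\sum_{y\sim x}c_{xy}^2/L_{xy}.$$
For disjoint sets $S,S'$, let $c(S,S')$ be the total capacity of the edges between them. Write $c(\partial S)=c(S,\mathcal N\setminus S)$.

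**Minimum cut.** Consider all colorings $b\colon\mathcal N\to\{1,\dots,q\}$ with $b=\alpha$ on $K_\alpha$. Choose one minimizing the total capacity of the edges whose ends have different colors. Call the other edges *retained*. Let $c_{\rm in}(\partial S)$ be the contribution of the retained edges to $c(\partial S)$, and let $|v|_{\rm in}^2$ be their contribution to $|v|_L^2$. Finally, set
$$\mathcal N_i=\{x:\ b(x)\text{ is the color of }\mathcal Q_i,\ \operatorname{dist}(x,\mathcal Q_i)\le2R\}.\tag{2}$$

Lemma 4.4 shows that these sets form a partition $\mathcal T$. Some may be empty or disconnected. Replacing them by their connected components does not change $\mathsf N_{\mathcal T}$.

## 4 Analysis

Section 4.1 proves the main estimate under Assumption 1. Section 4.2 shows which losses are unavoidable.

### 4.1 The number of local eigenfunctions

Lemma 4.1 describes the phases, and Lemma 4.2 derives an isoperimetric inequality from them. Lemmas 4.3 and 4.4 transfer it to the retained edges. It follows that a local function of low energy has a definite share of its mass on $P$, which yields Theorem 4.5.

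**Lemma 4.1.** *We have*
$$\Delta p_\alpha\ge\tau\mu\,(1-8\cdot\mathbf 1_P)\quad\text{on }\{p_\alpha>0\},\tag{3}$$
$$-\Delta g\ge\lambda\mu g\quad\text{on }Z.\tag{4}$$

*Proof.* Slightly decreasing a positive value $p_\alpha(x)$ preserves admissibility. Hence $-\Delta p_\alpha(x)+\tau\mu_xW'_-(p(x))\le0$, where $W'_-$ is the left derivative. This is (3). We prove (4) in two steps.

**Step 1:** We show that if $v\ge0$ is supported in $Z\cap B(z,R)$ for some node $z$, then
$$|v|_L^2\ge\frac{\tau}{200}\|v\|^2.\tag{5}$$
Let $\alpha$ be the color of the reference set containing $z$, so that $B(z,R)\subset\Omega_\alpha$. For $t>0$ put $\theta_t=\min\{2,\,8(v/t-1)_+\}$, and define
$$\tilde p_\beta=\min\{p_\beta,(1-\theta_t)_+\}\quad(\beta\ne\alpha),$$
$$\tilde p_\alpha=\max\big\{\min\{p_\alpha,(1-\theta_t)_+\},\,(\theta_t-1)_+\big\}.$$
This family is admissible. On each edge, $|\nabla\tilde p_\beta|\le\max\{|\nabla p_\beta|,|\nabla\theta_t|\}$ for all $\beta$, and at most three of the $\tilde p_\beta$ are nonzero at its ends. The first term of $\Phi$ therefore grows by at most $\frac32|\theta_t|_L^2$.

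Nothing changes at nodes where $\theta_t=0$. All other nodes lie in $Z$, so the old value of $W$ there is nonnegative. The new value is at most $1$, and it equals $-1$ where $\theta_t=2$. Minimality gives
$$\tau\big(2\mu(\{v\ge5t/4\})-\mu(\{v>t\})\big)\le\tfrac32|\theta_t|_L^2.$$
Integrate against $2t\,dt$ over $(0,\infty)$. The left side becomes $\frac7{25}\tau\|v\|^2$. For the right side, write
$$\theta_t(x)-\theta_t(y)=\int_{v(y)}^{v(x)}\frac8t\,\mathbf 1_{\{4s/5<t<s\}}\,ds.$$
For each $s>0$, the integrand has squared norm $128\log(5/4)\le32$ in $L^2(2t\,dt)$. Minkowski's inequality gives $\int_0^\infty|\theta_t|_L^2\,2t\,dt\le32|v|_L^2$. Thus $\frac7{25}\tau\|v\|^2\le48|v|_L^2$, which implies (5).

**Step 2:** Let $g'$ be the chosen eigenfunction of one component of $Z$, with eigenvalue $\lambda'$. Let $z$ maximize $g'$, and put $m_j=\|g'\|^2_{B(z,jH)}$. Assumption 1 gives $m_J<2^Jm_0$. Hence $m_{j+1}\le2m_j$ for some $0\le j<J$.

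Take
$$\theta=\min\{1,\,(j+1-\operatorname{dist}(z,\cdot)/H)_+\}.$$
Then $|\nabla\theta|\le1/H$, and every edge with $|\nabla\theta|\ne0$ lies in $B(z,(j+1)H)$. Using (1) and $2g'(x)g'(y)\le g'(x)^2+g'(y)^2$, we obtain
$$|g'\theta|_L^2\le H^{-2}m_{j+1}+\lambda'\|g'\theta\|^2\le(2H^{-2}+\lambda')\|g'\theta\|^2.$$
Now (5) gives $\lambda'\ge\tau/200-2H^{-2}\ge\lambda$. Distinct components of $Z$ are not adjacent, so (4) follows. ∎

**Lemma 4.2.** *For every $S\subset\mathcal N$,*
$$\lambda\mu(S)+\tfrac14\gamma(S)\le66\,c(\partial S)+528\,\tau\mu(S\cap P).$$

*Proof.* Put $A_x=\sum_{y\sim x}L_{xy}r_{xy}^2$ and $G_x=\sum_{y\sim x}L_{xy}|\nabla p|^2$. For $x\in Z$ we have $-1<r_{xy}\le1$, and so
$$1-\frac{g(y)}{g(x)}=\frac{2r_{xy}}{1+r_{xy}}\le2r_{xy}-r_{xy}^2.$$
By (4), it follows that $\sum_y2L_{xy}r_{xy}\ge\lambda\mu_x+A_x$ on $Z$. Since $0\le\zeta_x^2-\zeta_{xy}^2\le4\zeta_x|\nabla p|$, we get
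$$\begin{aligned}\sum_y2L_{xy}\zeta_{xy}^2r_{xy}&\ge\zeta_x^2(\lambda\mu_x+A_x)-8\zeta_x\sqrt{A_xG_x}\\&\ge\zeta_x^2\big(\lambda\mu_x+\tfrac12A_x\big)-32G_x.\end{aligned}\tag{6}$$
This also holds outside $Z$, where $\zeta_x=0$.

We have $\Delta p\ge\Delta p_\alpha$ on $\{p_\alpha>0\}$. Hence (3) gives, at every node,
$$\Delta(p^2)=2p\Delta p+G\ge2\tau\mu p-16\tau\mu\mathbf 1_P+G.\tag{7}$$

Consider the antisymmetric edge field
$$F_{xy}=2L_{xy}\zeta_{xy}^2r_{xy}+33L_{xy}\big(p(y)^2-p(x)^2\big),$$
which satisfies $|F_{xy}|\le66c_{xy}$. Note that $\zeta_x^2+4p(x)\ge1$ and $\gamma_x\le2\zeta_x^2A_x+2G_x$. Adding $33$ times (7) to (6) therefore yields
$$\sum_{y\sim x}F_{xy}\ge\lambda\mu_x+\tfrac14\gamma_x-528\,\tau\mu_x\mathbf 1_P(x).$$
Sum over $x\in S$. The edges inside $S$ cancel, and the remaining terms total at most $66\,c(\partial S)$. ∎

**Lemma 4.3.** *For every $S\subset\mathcal N$,*
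$$c(\partial S)\le4q\,c_{\rm in}(\partial S)+14q\,\tau\mu(S\cap P).$$

*Proof.* **Step 1:** We treat $S'=S\cap Z$. Let $X_\beta=\{b=\beta\}$. The set $S'\cap X_\beta$ may be recolored with any $\alpha\ne\beta$, so minimality of $b$ gives
$$c(S'\cap X_\beta,X_\alpha)\le c(S'\cap X_\beta,X_\beta\setminus S').$$
Thus $c(\partial(S'\cap X_\beta))\le q\,c(S'\cap X_\beta,X_\beta\setminus S')$. Summing over $\beta$, we obtain
$$c(\partial S')\le q\,c_{\rm in}(\partial S').\tag{8}$$

**Step 2:** We treat $S_\alpha=S\cap K_\alpha$. On an edge with an end $x\in K_\alpha$, we have $c_{xy}=L_{xy}|\nabla p|$. If also $y\in K_\alpha$, this equals $L_{xy}|\nabla p_\alpha|$. If $y\notin K_\alpha$, then
$$c_{xy}\le L_{xy}(p_\alpha(x)-p_\alpha(y)).$$
Indeed, equality holds when $p(y)=p_\alpha(y)$. Otherwise $p_\alpha(y)=0$, and $|\nabla p|\le p(x)$ because $p(x)\ge1/2$.

Summing (3) over $S_\alpha$ now gives
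$$c(S_\alpha,\mathcal N\setminus K_\alpha)-c(S_\alpha,K_\alpha\setminus S)\le-\sum_{x\in S_\alpha}\Delta p_\alpha(x)\le7\tau\mu(S_\alpha\cap P).$$
All edges inside $K_\alpha$ are retained. Hence
$$I:=\sum_\alpha c(S_\alpha,\mathcal N\setminus K_\alpha)\le c_{\rm in}(\partial S)+7\tau\mu(S\cap P).\tag{9}$$

**Step 3:** An edge leaving $S$ either starts in $S'$, is counted in $I$, or lies inside some $K_\alpha$. An edge leaving $S'$ either leaves $S$ or is counted in $I$. Therefore
$$c(\partial S)\le c(\partial S')+I+c_{\rm in}(\partial S),\qquad c_{\rm in}(\partial S')\le c_{\rm in}(\partial S)+I.$$
By (8), $c(\partial S)\le(q+1)(c_{\rm in}(\partial S)+I)$. The claim follows from (9) and $q+1\le2q$. ∎

**Lemma 4.4.** *Every function $v$ satisfies*
$$\|v\|^2\le\tfrac12H^2|v|_{\rm in}^2+2^{20}q\,\|v\|_P^2.\tag{10}$$
*The sets (2) partition $\mathcal N$. An edge is retained if and only if both its ends lie in the same $\mathcal N_i$.*

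*Proof.* Lemmas 4.2 and 4.3 give
$$\lambda\mu(S)+\tfrac14\gamma(S)\le264q\,c_{\rm in}(\partial S)+1452q\,\tau\mu(S\cap P).$$
Take $S=\{v^2>t\}$ and integrate over $t>0$. With $\Gamma=\sum_x\gamma_xv(x)^2$, the Cauchy–Schwarz inequality gives
$$\int_0^\infty c_{\rm in}(\partial\{v^2>t\})\,dt=\sum_{\text{retained}}c_{xy}|v(x)^2-v(y)^2|\le\sqrt{2\Gamma}\,|v|_{\rm in}.$$
Since $264q\sqrt{2\Gamma}\,|v|_{\rm in}\le\frac14\Gamma+2\cdot264^2q^2|v|_{\rm in}^2$, the terms with $\Gamma$ cancel. We are left with
$$\lambda\|v\|^2\le2\cdot264^2q^2|v|_{\rm in}^2+1452q\,\tau\|v\|_P^2.$$
This implies (10), because $800\cdot264^2<2^{26}$ and $400\cdot1452<2^{20}$.

Next fix a node $x$. Let $\delta$ be the distance from $x$ along retained edges, and put $B_j=\{\delta\le jH\}$. Suppose that $B_J\cap P=\varnothing$. For $0\le j<J$, apply (10) to $\min\{1,(j+1-\delta/H)_+\}$. This gives $\mu(B_j)\le\frac12\mu(B_{j+1})$. Hence $\mu(B(x,R))\ge2^J\mu_x$, contrary to Assumption 1.

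So a retained path of length at most $R$ joins $x$ to a node of $P$. That node has color $\alpha=b(x)$, and thus lies in $K_\alpha\subset\Omega_\alpha$. Consequently $x$ is within distance $2R$ of a reference set of color $\alpha$. By the separation in Assumption 1, this set is unique, and it is the same for the two ends of a retained edge. Conversely, $b$ is constant on each $\mathcal N_i$. ∎

**Theorem 4.5.** *Under Assumption 1, the partition $\mathcal T$ of Section 3.2 has the following properties. Every node of $\mathcal N_i$ is within distance $2R$ of $\mathcal Q_i$, and*
$$\mathsf N_i(H^{-2})\le\mathsf N_i^D(2^{33}q^2H^{-2})\quad\text{for every }i.\tag{11}$$
*Moreover,*
$$\mathsf N(H^{-2})\le\mathsf N_{\mathcal T}(H^{-2})\le\mathsf N(2^{34}q^2H^{-2}).\tag{12}$$

*Proof.* The first assertion is part of (2). Fix $i$, let $\alpha$ be the color of $\mathcal Q_i$, and put $\eta=(p_\alpha-1/2)_+$. Then $\eta\le1/2$, and $\eta>1/4$ on $P\cap\mathcal N_i$. Where $\eta>0$, inequality (3) gives $\Delta\eta\ge\Delta p_\alpha\ge-7\tau\mu\mathbf 1_P$.

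An edge with $\eta(x)\eta(y)>0$ lies in $K_\alpha$, so it is retained and lies within one set of $\mathcal T$. For $v$ supported in $\mathcal N_i$, identity (1) therefore gives
$$a(\eta v,\eta v)\le\tfrac14a_i(v,v)+\tfrac72\tau\|v\|_P^2,\qquad \|v\|_P^2\le16\|\eta v\|^2.\tag{13}$$

Let $v\ne0$ lie in the span of the local eigenfunctions on $\mathcal N_i$ with eigenvalue below $H^{-2}$. Then $|v|_{\rm in}^2\le a_i(v,v)<H^{-2}\|v\|^2$. By (10),
$$\|v\|^2<2^{21}q\,\|v\|_P^2,\qquad\text{and so}\qquad a_i(v,v)<\tau\|v\|_P^2.$$
It follows from (13) that $\eta v\ne0$ and $a(\eta v,\eta v)<64\tau\|\eta v\|^2$. Thus multiplication by $\eta$ is injective on this span, and the min–max principle gives (11).

If each $w_i$ is supported in $\mathcal N_i$, then $\|\sum_iw_i\|_a^2\le2\sum_i\|w_i\|_a^2$, since an edge meets at most two supports. Hence $\sum_i\mathsf N_i^D(t)\le\mathsf N(2t)$, and (12) follows. ∎

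### 4.2 On the size of the subgraphs and the loss in the threshold

We first show that the diameters must grow with the contrast, even on a grid.

**Proposition 4.6.** *Let $d\ge2$, $\Lambda\ge1$ and $h:=H/\sqrt{18\Lambda}\ge1$. For all positive integers $m,\ell$, the grid $\{1,\dots,m\}^{d-1}\times\{0,\dots,\ell\}$ carries weights with*
$$\tfrac12e^{\ell/h}\le\kappa\le4e^{\ell/h},\qquad \mathsf N(\Lambda H^{-2})=0,$$
*such that $\mathsf N_{\mathcal T}(H^{-2})\ge m^{d-1}$ for every partition into sets of diameter less than $\ell$.*

*Proof.* Put $\omega_j=8dH^2e^{(\ell-j)/h}$. Give weight $\omega_j$ to the vertical edges between heights $j-1$ and $j$, and weight $1$ to all other edges. Let $M_x=\omega_0$ at height $0$ and $M_x=0$ elsewhere. At height $j$ we have $\omega_j/2\le\mu_x\le2\omega_j$, and at height $0$ we also have $\mu_x\ge\omega_0$. This gives the bounds on $\kappa$.

On one column, write $y_j=\sqrt{\omega_j}\,v_j$ and $y_{-1}=0$. The vertical edges and $M$ contribute
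$$\sum_{j=0}^\ell\big(y_j-e^{-1/(2h)}y_{j-1}\big)^2\ge\big(1-e^{-1/(2h)}\big)^2\sum_jy_j^2\ge\frac1{9h^2}\sum_jy_j^2.$$
Hence $a(v,v)\ge\|v\|^2/(18h^2)=\Lambda H^{-2}\|v\|^2$.

The partition separates the two ends of every column. In each column, take the longest segment that contains the top node and lies in one set of $\mathcal T$. It does not reach height $0$, and the edge below it is cut. Let $v\ne0$ be a combination of the indicators of these $m^{d-1}$ segments. Only horizontal edges contribute to its local energy, so
$$\sum_ia_i(v,v)\le4(d-1)\sum_xv(x)^2<H^{-2}\|v\|^2.\qquad∎$$

Thus a bound $\mathsf N_{\mathcal T}(H^{-2})\le\mathsf N(\Lambda H^{-2})$ can force a subgraph of diameter at least $(18\Lambda)^{-1/2}H\log(\kappa/4)$. The next example shows that the factor $q^2$ in (12) cannot be dropped.

**Proposition 4.7.** *Let $H,D$ be positive integers, $m=2H^2$ and $\ell=(m+1)D+1$. There is a network with unit edge weights, $M=0$ and $(\ell+1)^{2m}\le n\le(\ell+1)^{3m}$ such that*
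$$\mathsf N(mH^{-2})\le n^{1/2},\qquad \mathsf N_{\mathcal T}(H^{-2})\ge n^{2/3}$$
*for every partition into sets of diameter at most $D$.*

*Proof.* Take the edgewise subdivision [13] of the simplex $\{z\in\mathbb R_{\ge0}^{m+1}:\sum_jz_j=\ell\}$. It consists of $\ell^m$ small simplices with integer vertices. Two vertices of a small simplex differ by at most one in each coordinate. Call the vertices *hubs*; there are at most $(\ell+1)^m$ of them.

For each small simplex, add $t=(\ell+1)^{2m}$ *connectors*, each joined to its $m+1$ hubs. There are no other edges. This network is connected and satisfies the bounds on $n$. Nonzero functions vanishing on the hubs have Rayleigh quotient $2=mH^{-2}$. Hence $\mathsf N(mH^{-2})\le(\ell+1)^m\le n^{1/2}$.

Every hub has a coordinate larger than $D$. So for each set of $\mathcal T$ that contains hubs, some coordinate $j$ is positive at all of them. Label those hubs by one such $j$. Sperner's lemma states that if every vertex $z$ has a label $j$ with $z_j>0$, then some small simplex carries all $m+1$ labels.

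The hubs of that simplex lie in distinct sets of $\mathcal T$. Each of its $t$ connectors therefore has at most one neighbor in its own set. On functions supported on these connectors, the Rayleigh quotient of $\sum_ia_i$ is at most $2/(m+1)<H^{-2}$. Thus $\mathsf N_{\mathcal T}(H^{-2})\ge t\ge n^{2/3}$. ∎

*Remark.* Fix a positive integer $s$, take $D=m^{2s}$ and let $H\to\infty$. Then $\log n\asymp m\log m$, and eventually $D\ge(\log n)^s$. For subgraphs of polylogarithmic diameter, the loss in the threshold is therefore at least of order $\log n/\log\log n$.

## 5 An application to multiscale model reduction

We first verify Assumption 1 for two classes of networks.

**Corollary 5.1.** *For every positive integer $H$ and all weights as in Section 2, there is a partition with $\mathsf N_{\mathcal T}(H^{-2})\le\mathsf N(\Lambda H^{-2})$ and the following parameters.*

1. *Suppose the nodes lie in $\mathbb R^d$, the edges have length at most one, and each unit cube contains at most $\nu$ nodes. Then $\Lambda=2^{34+2d}$, and each subgraph lies in a cube of side $O_d(H\log(2\kappa\nu H))$.*
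2. *For an arbitrary network, $\Lambda=2^{34}(1+\log_2n)^2$, and each subgraph has diameter $O(H\log(\kappa n)\log n)$ in $\mathcal G$.*

*Proof.* In case 1, we have $\mu(B(x,R))\le\kappa\nu(2JH+1)^d\mu_x$. The first part of Assumption 1 thus holds with some $J=O_d(\log(2\kappa\nu H))$. Tile $\mathbb R^d$ by half-open cubes of side $4R+2$, and color them by the parities of their indices. The second part then holds with $q=2^d$, and Theorem 4.5 applies.

In case 2, take $J=\lfloor\log_2(\kappa n)\rfloor+1$ and $s=4R+1$. We use standard ball carving [14]. To form one color class, let $X$ be the set of uncolored nodes. Pick $x\in X$ and the least $j\ge0$ with
$$\#\big(X\cap B(x,(j+1)s)\big)\le2\,\#\big(X\cap B(x,js)\big).$$
Then $j\le\log_2n$. Make $X\cap B(x,js)$ a reference set, delete $B(x,(j+1)s)$ from $X$, and repeat until $X$ is empty.

The resulting sets have diameter at most $2s\log_2n$ and mutual distances greater than $s$. They cover at least half of the uncolored nodes. Hence at most $1+\log_2n$ colors are needed, and Theorem 4.5 applies. ∎

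Case 1 includes three-dimensional pore and fiber networks of bounded edge length and density. After rescaling, it also includes two-point finite volume discretizations of $-\operatorname{div}(k\nabla u)=f$ on uniform grids, for any positive coefficient $k$.

Now suppose that $a$ is positive definite. Let $u$ solve $a(u,v)=\sum_xf(x)v(x)$ for all $v$, and put $\|f\|_*^2=\sum_xf(x)^2/\mu_x$. Let $\tilde V$ be the space of functions that are $\mu$-orthogonal to all local eigenfunctions below $H^{-2}$. The global CEM space $V_{\rm ms}^{\rm glo}$ is the $a$-orthogonal complement of $\tilde V$ [2, Section 3.2], so its dimension is $\mathsf N_{\mathcal T}(H^{-2})$. Denote the Galerkin solution in this space by $u_{\rm glo}$.

**Corollary 5.2.** *For the partitions of Corollary 5.1,*
$$\|u-u_{\rm glo}\|_a\le H\|f\|_*\quad\text{for all }f.$$
*For every space $Y$ with $\dim Y<\dim V_{\rm ms}^{\rm glo}$, there is an $f$ with*
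$$\inf_{w\in Y}\|u-w\|_a>\Lambda^{-1/2}H\|f\|_*.$$

*Proof.* The first bound is the argument of [2, Lemma 4.1]. The error $e=u-u_{\rm glo}$ lies in $\tilde V$, so $\|e\|^2\le H^2\sum_ia_i(e,e)\le H^2\|e\|_a^2$. Also $\|e\|_a^2=\sum_xf(x)e(x)\le\|f\|_*\|e\|$.

For the second bound, Corollary 5.1 gives $\dim Y<\mathsf N(\Lambda H^{-2})$. Hence some $u\ne0$ in the span of the global eigenfunctions below $\Lambda H^{-2}$ is $a$-orthogonal to $Y$. Its distance from $Y$ is $\|u\|_a$. Expanding in eigenfunctions shows that its source satisfies $\|f\|_*^2<\Lambda H^{-2}\|u\|_a^2$. ∎

In case 1, therefore, no smaller space improves the error bound by more than a factor depending on $d$, even if it uses globally supported functions. The oversampling stage of [1, 2] does not increase the number of basis functions. Its localization error is not considered here.

## 6 Conclusions

For spatial networks of fixed dimension with short edges and bounded node density, the excess of local Neumann eigenvalues can be removed by moving the interfaces. The cost is a constant factor in the threshold, whatever the weights. The subgraph diameter grows like the logarithm of the contrast, and this growth is necessary. For arbitrary networks, with the diameters of Corollary 5.1, the worst-case loss lies between the orders $\log n/\log\log n$ and $\log^2n$.

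The partition depends on the chosen threshold. Its construction involves a nonconvex minimization and a multiway cut, for which we give no efficient algorithm. The constant $2^{34}$ has not been optimized. Since all eigenvalues are at most $4$, the upper bound in (12) is informative only for large $H$. Finding a practical construction and the exact loss for general networks remain open.

## References

1. E. T. Chung, Y. Efendiev and W. T. Leung, *Constraint energy minimizing generalized multiscale finite element method*, Comput. Methods Appl. Mech. Engrg. 339 (2018).
2. Y. Zhou, X. Zhong, C. Ye and E. T. Chung, *Efficient multiscale methods for highly heterogeneous spatial network models*, arXiv:2605.09280.
3. J. Galvis and Y. Efendiev, *Domain decomposition preconditioners for multiscale flows in high-contrast media*, Multiscale Model. Simul. 8 (2010).
4. E. T. Chung, L. Jiang and Y. Wang, *Topological spectral gap, multiscale Weyl's law, and homogenization in high-contrast PDEs*, arXiv:2606.16251.
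5. Y. Efendiev, J. Galvis, R. Lazarov and J. Willems, *Robust domain decomposition preconditioners for abstract symmetric positive definite bilinear forms*, arXiv:1105.1131.
6. T. Y. Hou, D. Huang, K. C. Lam and P. Zhang, *An adaptive fast solver for a general class of positive definite matrices via energy decomposition*, Multiscale Model. Simul. 16 (2018).
7. S. Oveis Gharan and L. Trevisan, *Partitioning into expanders*, arXiv:1309.3223.
8. M. Hofmann, J. B. Kennedy, D. Mugnolo and M. Plümer, *Spectral minimal partitions of combinatorial graphs*, arXiv:2608.19962.
9. M. Conti, S. Terracini and G. Verzini, *A variational problem for the spatial segregation of reaction-diffusion systems*, Indiana Univ. Math. J. 54 (2005).
10. J. Cheeger, *A lower bound for the smallest eigenvalue of the Laplacian*, in Problems in Analysis, Princeton University Press, 1970.
11. V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.
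12. J. Koivu, D. Lučić and T. Rajala, *Approximation by BV-extension sets via perimeter minimization in metric spaces*, Int. Math. Res. Not. (2024).
13. H. Edelsbrunner and D. R. Grayson, *Edgewise subdivision of a simplex*, Discrete Comput. Geom. 24 (2000).
14. N. Linial and M. Saks, *Low diameter graph decompositions*, Combinatorica 13 (1993).
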